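# Sharp Maximal Inequalities for Hermite Processes and the Risk of the Minimum $L_1$-norm Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the $L^p$-norm, $p\ge2$, of the supremum of a Hermite process up to a factor independent of $p$, of the order and of the Hurst index, and we deduce two-sided bounds for the risk of the minimum $L_1$-norm estimator of the drift of an Ornstein-Uhlenbeck type process.

## 1 Introduction

We study how the accuracy of minimum $L_1$-norm estimation depends on the order $q$ and the Hurst index $H$ of a driving Hermite process $Z=Z^{q,H}$. Kutoyants and Pilibossian (1994) considered this method for the Ornstein-Uhlenbeck process with small noise. Prakasa Rao (2005, 2025) extended it to fractional Brownian motion and to Hermite processes. In the Hermite case his error bound rests on the identity

$$E[(Z_T^*)^p]=K(p,q,H)\,T^{pH},\qquad Z_T^*=\sup_{0\le t\le T}|Z_t|,$$

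where the constant $K(p,q,H)$ is assumed to be finite and is not estimated. Hermite processes of all orders have the same covariance. It is therefore natural to ask how this constant, and the error of the estimator, vary with $q$ and $H$.

For $q=1$, maximal inequalities are given in Novikov and Valkeila (1999) and Borovkov et al. (2017). For general $q$, dyadic chaining and hypercontractivity give

$$K(p,q,H)^{1/p}\le\frac{(p-1)^{q/2}}{1-2^{-(H-1/p)}},\qquad p\ge2\tag{1.1}$$

(cf. Viens and Vizcarra (2007) for chaining in a Wiener chaos). Latała (2006) obtained two-sided estimates for the moments of any Gaussian chaos, but his constants depend on the order. Larsson-Cohn (2002) found the asymptotics of the $L^p$-norms of Hermite polynomials for fixed $p$. For fixed $q$, the law of $Z_1$ becomes normal as $H\downarrow\frac12$ (cf. Veillette and Taqqu (2013); Araya and Tudor (2019)).

The closest work is Moldavskaya (2026). She evaluates, as $q\to\infty$ and uniformly down to $H=\frac12$, the constant in the logarithmic tail asymptotics of $Z_1$. In terms of moments, this describes the regime in which $p\to\infty$ first. Her result is more precise than ours in that regime, but it does not cover finite $p$.

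We treat all three parameters at once. Let $h_q$ be the normalized Hermite polynomial and let $\|h_q\|_p$ be its norm under the standard normal law. We prove that, for all $p\ge2$, $q\ge1$ and $\frac12<H<1$,

$$K(p,q,H)^{1/p}\asymp\kappa(p,q,H):=\sqrt p+\Big(\frac{H-1/2}{H-1/p}\Big)^{1/2}\|h_q\|_p,\tag{1.2}$$

where $\asymp$ means that the ratio lies between two positive *absolute* constants. For $p\ge4$, this reads

$$K(p,q,H)^{1/p}\asymp\sqrt p+\sqrt{2H-1}\;q^{-1/4}(p-1)^{q/2}.\tag{1.3}$$

Along the way we show that Hermite processes satisfy Doob's inequality for every $p>1$, with a constant free of $q$ and $H$. We then prove that the $L^p$-risk of the estimator at noise level $\varepsilon$ is at most a constant times $\varepsilon\kappa(p,q,H)$. This order is attained as $\varepsilon\to0$ whenever the drift exceeds $-1$ or $p\ge5$.

## 2 Hermite Processes

Throughout, $C$ denotes an absolute constant which may change from line to line, and $N$ is a standard normal variable. Let $H_n$ be the $n$-th Hermite polynomial, $h_n=H_n/\sqrt{n!}$ and $\|h_n\|_p=\|h_n(N)\|_p$. Put

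$$\alpha=2H-1,\qquad b=\sqrt{H\alpha},\qquad D=(2-2H)/q.$$

Then $qD<1$ and $\alpha/2\le b^2\le\alpha$. We use the following known inequalities.

(a) *Hypercontractivity* (cf. Janson (1997), Chapter 5). If $\xi,\xi'$ are jointly Gaussian standard normal variables with correlation $\sqrt y$, then $\|E[\phi(\xi)|\xi']\|_\rho\le\|\phi(\xi)\|_{1+y(\rho-1)}$ for $\rho\ge1$. If $F$ is a real or Hilbert space valued element of the $n$-th Wiener chaos, then $\|F\|_p\le(\frac{p-1}{r-1})^{n/2}\|F\|_r$ for $1<r\le p$.

(b) If $U$ is a continuous martingale and $p\ge2$, then $\|U_\infty-U_0\|_p\le2\sqrt p\,\|\langle U\rangle_\infty\|_{p/2}^{1/2}$ (Carlen and Krée (1991)).

(c) *Meyer's inequality* (cf. Nualart (2006), Section 1.5). If $\mathcal L$ is the Ornstein-Uhlenbeck generator and $f$ is a polynomial, then $\|f'\|_p\le C\|(-\mathcal L)^{1/2}f\|_p$ for $2\le p\le4$.

Let $W$ be a Gaussian white noise with a nonatomic $\sigma$-finite control measure $\nu$, and let $I_q$ be the multiple Wiener integral. Suppose that $k_t\ge0$, $t\in R$, are jointly measurable functions with $\int k_sk_t\,d\nu=|t-s|^{-D}$ for $s\ne t$. Define

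$$Z_t=\frac b{\sqrt{q!}}\,I_q\Big(\int_0^tk_s^{\otimes q}\,ds\Big),\qquad t\in R.\tag{2.1}$$

The usual definition of the Hermite process corresponds to $k_s(y)=\mathrm{const}\cdot(s-y)_+^{-(1+D)/2}$. The process is $H$-self-similar, has stationary increments and satisfies $EZ_1^2=1$. We always take its continuous version (cf. Tudor (2013)).

**Lemma 2.1:** The law of the process (2.1) does not depend on the choice of $\nu$ and $k$.

**Proof:** Let $k_t^\delta=\delta^{-1}\int_t^{t+\delta}k_u\,du\in L^2(\nu)$. Both $\int k_s^\delta k_t\,d\nu$ and $\int k_s^\delta k_t^\delta\,d\nu$ converge to $|t-s|^{-D}$ as $\delta\to0$, and they are bounded by a fixed multiple of it. Since $qD<1$, dominated convergence shows that replacing $k$ by $k^\delta$ in (2.1) gives an $L^2$-approximation of $Z_t$. This approximation is a fixed functional of the Gaussian process $W(k_s^\delta)$, whose covariance depends only on $D$ and $\delta$. ∎

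We make two choices of the kernel.

**The reversible representation:**

This is a superposition of Ornstein-Uhlenbeck processes (cf. Barndorff-Nielsen (2001)). On $R\times(0,\infty)$, let

$$\nu=dy\,\pi(d\lambda),\qquad\pi(d\lambda)=\frac{\lambda^{D-1}}{\Gamma(D)}d\lambda,\qquad k_t(y,\lambda)=\sqrt{2\lambda}\,e^{-\lambda(t-y)}1_{\{y\le t\}}.$$

Then $\int k_sk_t\,dy=e^{-\lambda|t-s|}$, and the integral of this function against $\pi$ is $|t-s|^{-D}$.

**Lemma 2.2:** In this representation there are increasing $\sigma$-fields $\mathcal P_t$ and decreasing $\sigma$-fields $\mathcal Q_t$ such that the increments of $Z$ before $t$ are $\mathcal P_t$-measurable, those after $t$ are $\mathcal Q_t$-measurable, and

$$E[Z_{t+s}-Z_t\,|\,\mathcal P_t]=E[Z_t-Z_{t-s}\,|\,\mathcal Q_t],\qquad s\ge0.\tag{2.2}$$

**Proof:** Let $V_t^-$ and $V_t^+$ be the closed spans of the functions $g(\lambda)k_u$, $g\in L^2(\pi)$, with $u\le t$ and $u\ge t$ respectively. Let $\mathcal P_t$ and $\mathcal Q_t$ be generated by $W(V_t^-)$ and $W(V_t^+)$.

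Let $r\ge0$. Taking inner products with the spanning functions shows that the projection of $gk_{t+r}$ on $V_t^-$ and the projection of $gk_{t-r}$ on $V_t^+$ both equal $ge^{-\lambda r}k_t$. Conditioning on a Gaussian subspace acts on the kernel of a multiple integral by the tensor power of the projection. All the assertions therefore hold when $k_u$ is replaced by $1_{\{\lambda\le n\}}k_u$ in (2.1). Letting $n\to\infty$ in $L^2$ completes the proof. ∎

**The interval representation:**

This is a noise of the type used by Takenaka (1991) and Bacry and Muzy (2003). On the set of compact intervals $J=[u,u+r]$, let

$$\nu=D(1+D)r^{-2-D}du\,dr,\qquad k_t(J)=1_{\{t\in J\}}.$$

For an interval $I$, the set $A_I=\{J:J\supset I\}$ has measure $|I|^{-D}$, as required. For a set $B$ of intervals, let $E_B$ denote conditional expectation given the noise on $B$. It restricts kernels to $B^q$.

**Lemma 2.3:** In this representation the following hold for $p\ge1$.

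(i) $\|Z_1\|_p\ge b\|h_q\|_p$.

(ii) Let $I\subset[0,1]$, $A_I\subset B$ and $B'\subset B$. If every $J\in A_I\cap B'$ has length at least $2|I|$, then

$$\|E_BZ_1-E_{B'}Z_1\|_p\ge\tfrac15(1-H)\,b\,|I|^H\|h_q\|_p.$$

(iii) If $B(s)$ is the set of intervals with right end point at least $s>0$, then

$$\|Z_s-E_{B(s)}Z_s\|_p\ge\tfrac1{21}(1-H)s^H\|Z_1\|_p.$$

**Proof:** Let $\xi=|I|^{D/2}W(A_I)$ and $d=E_BZ_1-E_{B'}Z_1$. As $d$ lies in the $q$-th chaos, $E[d|\xi]=E[d\,h_q(\xi)]\,h_q(\xi)$. On $A_I^q$, the kernel $\int_0^1k_s^{\otimes q}ds$ is at least $|I|$. Hence

$$\|d\|_p\ge E[d\,h_q(\xi)]\,\|h_q\|_p\ge b|I|^H\Big(1-\Big(\frac{\nu(A_I\cap B')}{\nu(A_I)}\Big)^q\Big)\|h_q\|_p.$$

Taking $I=[0,1]$, $B$ the whole space and $B'$ empty gives (i).

In (ii), the proportion of $A_I$ lying outside $B'$ is at least $D\int_1^2(r-1)r^{-3}dr=D/8$. It remains to note that $1-(1-D/8)^q\ge qD/9\ge(1-H)/5$.

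In (iii) we may assume $s=1$ by scaling. Let $d=Z_1-E_{B(1)}Z_1$. Part (ii) with $I=[0,\frac12]$ gives $b\|h_q\|_p\le10\|d\|_p/(1-H)$. Moreover

$$E_{B(1)}Z_1=b\int_0^1(1-t)^{H-1}h_q\big((1-t)^{D/2}W(A_{[t,1]})\big)\,dt$$

has $L^p$-norm at most $2b\|h_q\|_p$. The triangle inequality gives (iii). ∎

We also need some estimates for Hermite polynomials. Part (i) below is a version of the asymptotics of Larsson-Cohn (2002) which is uniform in $p$.

**Lemma 2.4:** Let $n\ge1$.

(i) For $p\ge4$, $\|h_n\|_p\asymp n^{-1/4}(p-1)^{n/2}$.

(ii) For $p\ge2$, $\sqrt p\le\sqrt p\,\|h_{n-1}\|_p\le C\|h_n\|_p$.

(iii) For $p\ge2$, $\log\|h_n\|_p^2\ge\frac25n(1-\frac2p)$.

**Proof:** (i) Apply Hölder's inequality to $E[H_n(N)e^{rN-r^2/2}]=r^n$ with $r^2=n(p-1)$. This gives $\|H_n\|_p\ge(n(p-1)/e)^{n/2}$.

For $z=re^{i\varphi}$ with $r^2=n/(p-1)$, we have

$$\|e^{zN-z^2/2}\|_p=\exp\Big(\frac n2-\frac{n(p-2)}{2(p-1)}\sin^2\varphi\Big).$$

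Cauchy's formula and Minkowski's inequality then give $\|H_n\|_p\le Cn!\,(e(p-1)/n)^{n/2}n^{-1/2}$. Stirling's formula completes the proof.

(ii) For $p\ge4$, use (i). For $p\le4$, use (c) with $h_n'=\sqrt n\,h_{n-1}$ and $-\mathcal Lh_n=nh_n$.

(iii) Let $\phi=h_n(N)^2$, so that $E\phi=1$. Jensen's inequality gives $\log\|\phi\|_{p/2}\ge(1-\frac2p)E[\phi\log\phi]$. By the entropy inequality,

$$E[\phi\log\phi]\ge E[\phi N^2/4]-\log Ee^{N^2/4}=\frac{2n+1}4-\frac{\log2}2\ge\frac{2n}5.\qquad∎$$

## 3 Maximal inequality

The next proof uses the method of forward and backward martingales of Lyons and Zheng (1988). Longla, Peligrad and Peligrad (2012) applied it to obtain an inequality of Doob's type for sums along reversible Markov chains. Lemma 2.2 makes the method available for Hermite processes.

**Theorem 3.1:** For all $p>1$, $q\ge1$ and $\frac12<H<1$,

$$\|Z_1\|_p\le K(p,q,H)^{1/p}\le\Big(\frac12+\frac{2p}{p-1}\Big)\|Z_1\|_p.$$

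**Proof:** The first inequality is obvious. For $s,t\in[0,1]$, the relation (2.2) can be written as

$$2Z_t=Z_1+E[Z_{t+s}|\mathcal P_t]-E[Z_1-Z_{t-s}|\mathcal Q_t].$$

Integrating over $s\in[0,1]$, we get

$$2|Z_t|\le|Z_1|+E[F|\mathcal P_t]+E[F'|\mathcal Q_t],\qquad F=\int_0^2|Z_u|du,\quad F'=\int_{-1}^1|Z_1-Z_u|du.$$

Both $\|F\|_p$ and $\|F'\|_p$ are at most $\|Z_1\|_p\int_0^2u^Hdu\le2\|Z_1\|_p$. Take the supremum over rational $t$ and apply Doob's inequality to each of the two martingales. ∎

**Remarks:** In particular $K(2,q,H)^{1/2}\le9/2$ for all $q$ and $H$, whereas the bound (1.1) at $p=2$ diverges as $H\downarrow\frac12$.

## 4 Moments of the supremum

**Theorem 4.1:** For all $p\ge2$, $q\ge1$ and $\frac12<H<1$,

$$K(p,q,H)^{1/p}\asymp\|Z_1\|_p\asymp\kappa(p,q,H).$$

In particular (1.3) holds for $p\ge4$.

**Proof:** By Theorem 3.1 and Lemma 2.4(i), it is enough to estimate $\|Z_1\|_p$. We use the interval representation. Put $n=q-1$ and $\gamma=1-2/p$, so that

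$$\frac{H-1/2}{H-1/p}=\frac\alpha{\alpha+\gamma}.$$

*Step 1: A martingale indexed by scale.* For $\ell\ge0$, let $\mathcal G_\ell$ be generated by the noise on intervals of length at least $e^{-\ell}$. The set $A_t^\ell=\{J:t\in J,\ |J|\ge e^{-\ell}\}$ has measure $v_\ell=(1+D)e^{D\ell}$. Let $\xi_\ell(t)=W(A_t^\ell)/\sqrt{v_\ell}$. Then

$$U_\ell(t):=E[Z_t|\mathcal G_\ell]=b\,v_\ell^{q/2}\int_0^th_q(\xi_\ell(s))\,ds$$

converges to $Z_t$ as $\ell\to\infty$. Since $(1+D)^q\le e$,

$$\|U_0(1)\|_p\le\sqrt e\,b\|h_q\|_p.\tag{4.1}$$

For a Brownian motion $\beta$, Itô's formula gives

$$d\big(v^{q/2}h_q(\beta_v/\sqrt v)\big)=\sqrt q\,v^{n/2}h_n(\beta_v/\sqrt v)\,d\beta_v.\tag{4.2}$$

The covariation of $W(A_s^\ell)$ and $W(A_{s'}^\ell)$ is $Dv_\ell(1-e^\ell|s-s'|)_+\,d\ell$. Hence $\ell\mapsto U_\ell(1)$ is a continuous martingale with total quadratic variation $Q=\int_0^\infty a_\ell R_\ell\,d\ell$, where

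$$a_\ell=b^2qD\,v_\ell^qe^{-\ell}\le e\,b^2qD\,e^{-\alpha\ell},$$

$$R_\ell=\int_0^1\!\!\int_0^1h_n(\xi_\ell(s))\,h_n(\xi_\ell(s'))\,e^\ell(1-e^\ell|s-s'|)_+\,ds\,ds'.$$

Write $T_\ell\phi=\int_0^1\phi(\xi_\ell(s))ds$. The triangular kernel is positive definite and has integral one, so $0\le R_\ell\le T_\ell(h_n^2)$. Thus

$$Q\le e\,b^2qD\int_0^\infty e^{-\alpha\ell}\,T_\ell(h_n^2)\,d\ell.\tag{4.3}$$

The same bound holds for the quadratic variation of $U_\ell(t)$ for each $t\in[0,1]$.

*Step 2: Concentration of $Q$ for $p\ge4$.* We claim that

$$\|Q-EQ\|_{p/2}\le Cb^2q^{-1/2}(p-1)^n.\tag{4.4}$$

If $q=1$, then $Q$ is not random, so let $n\ge1$. Write $\xi_\ell(s)=W(f_s)$. The product formula for multiple integrals gives

$$h_n(\xi_\ell(s))h_n(\xi_\ell(s'))=\sum_{k=0}^n\binom nk\frac{\langle f_s,f_{s'}\rangle^{n-k}}{k!}I_{2k}(f_s^{\otimes k}\otimes f_{s'}^{\otimes k}).$$

Here $0\le\langle f_s,f_t\rangle\le\min\{1,(e^\ell|t-s|)^{-D}\}$.

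Consider two pairs $(s,s')$ and $(t,t')$ in the support of the triangular kernel. If $|s-t|>3e^{-\ell/2}$, then all four correlations between the pairs are at most $e^{-D\ell/2}$. The remaining points $(s,t)$ have area at most $6e^{-\ell/2}$. Since $kD<1$, the component of $R_\ell$ in the chaos of order $2k\ge2$ therefore has $L^2$-norm at most

$$\binom nk\binom{2k}k^{1/2}\big(6e^{-\ell/2}+e^{-kD\ell}\big)^{1/2}\le3\binom nk2^kk^{-1/4}e^{-kD\ell/4}.$$

Split $Q=Q'+Q''$ into the integrals over $\ell\le q/D$ and $\ell>q/D$. The component of order $2k\ge 2$ of $Q'$ has $L^2$-norm at most $Cb^2qk^{-5/4}\binom nk2^k$. For $Q''$ there is an additional factor $e^{-q/4}$. Applying (a) to each component of $Q''$, we get

$$\|Q''-EQ''\|_{p/2}\le Cb^2qe^{-q/4}\sum_{k=0}^n\binom nk(p-2)^k\le Cb^2q^{-1/2}(p-1)^n.$$

To treat $Q'$, let $\pi_k=3^{-n}\binom nk2^k$. These are binomial probabilities with success probability $\frac23$, so $\max_k\pi_k\le Cn^{-1/2}$ and $\sum_{k\ge1}k^{-5/2}\pi_k\le Cn^{-5/2}$. Consequently

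$$\mathrm{Var}(Q')\le Cb^4q^29^n\sum_{k\ge1}k^{-5/2}\pi_k^2\le Cb^49^n/q.$$

Also $EQ'\le eb^2q^2$, and so $\|Q'\|_2\le Cb^2q^{-1/2}3^n$.

By positive definiteness of the triangular kernel, $Q'$ is the squared norm of a Hilbert space valued element of the $n$-th chaos. Applying (a) with $r=4$ gives

$$\|Q'\|_{p/2}\le\Big(\frac{p-1}3\Big)^n\|Q'\|_2\le Cb^2q^{-1/2}(p-1)^n.$$

This proves (4.4).

*Step 3: Both bounds for $p\ge4$.* By (4.1), $0\le1-EQ=E[U_0(1)^2]\le eb^2$. Together with (4.4) and Lemma 2.4, this yields

$$p\,\|Q-1\|_{p/2}\le Cb^2\|h_q\|_p^2.$$

By the Dambis-Dubins-Schwarz theorem, on an extension of the probability space, $Z_1=U_0(1)+\beta_Q$, where $\beta$ is a Brownian motion and $Q$ is a stopping time. The difference $\beta_Q-\beta_1$ is the terminal value of a martingale with quadratic variation $|Q-1|$. Hence (b) and (4.1) give

$$\|Z_1-\beta_1\|_p\le Cb\|h_q\|_p.\tag{4.5}$$

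Thus $\|Z_1\|_p\le\|N\|_p+Cb\|h_q\|_p$. Conversely $b\|h_q\|_p\le\|Z_1\|_p$ by Lemma 2.3(i), and then (4.5) gives $\|N\|_p\le C\|Z_1\|_p$. Since $\|N\|_p\asymp\sqrt p$ and $\alpha+\gamma\asymp1$, the theorem follows for $p\ge4$.

*Step 4: The upper bound for $2\le p\le4$.* Let $\rho=p/2$, $\phi=h_n^2$ and $L=\log\|\phi\|_\rho$. By (b), (4.1) and Lemma 2.4(ii), it suffices to prove that

$$\|Q\|_\rho\le C\Big(1+\frac\alpha{\alpha+\gamma}e^L\Big).\tag{4.6}$$

If $\gamma\le\alpha$ or $n=0$, this follows from (4.3) and $\|T_\ell\phi\|_\rho\le e^L$. Assume that $\gamma>\alpha$ and $n\ge1$.

Consider the linear map $\psi\mapsto T_\ell\psi-E[T_\ell\psi|\mathcal G_{\ell/2}]$, defined on functions $\psi$ under the standard normal law. Its $L^1$-norm is at most $2$. Given $\mathcal G_{\ell/2}$, the variables $\xi_\ell(s)$ and $\xi_\ell(t)$ are independent if $|s-t|>e^{-\ell/2}$. Its $L^2$-norm is therefore at most $\sqrt2e^{-\ell/4}$. By the Riesz-Thorin theorem, its $L^\rho$-norm is at most $2e^{-\gamma\ell/2}$.

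The squared correlation of $\xi_\ell(s)$ and $\xi_{\ell/2}(s)$ is $y=e^{-D\ell/2}$. Using (a), and then Hölder's inequality with $\|\phi\|_1=1$ and $\rho\le2$, we get

$$\|E[T_\ell\phi|\mathcal G_{\ell/2}]\|_\rho\le\|\phi\|_{1+y(\rho-1)}\le e^{Lz},\qquad z=\frac{2y}{1+y}.$$

It follows that

$$\|T_\ell\phi\|_\rho\le1+(e^{Lz}-1)+2e^{-\gamma\ell/2}e^L.$$

Lemma 2.4(iii) gives $L\ge q\gamma/5$. Changing variables from $\ell$ to $z$,

$$qD\int_0^\infty(e^{Lz}-1)\,d\ell\le4q\int_0^1\frac{e^{Lz}-1}z\,dz\le\frac{8qe^L}L\le\frac{40e^L}\gamma.$$

Substitution in (4.3) gives $\|Q\|_\rho\le e(1+44\,\alpha e^L/\gamma)$, which implies (4.6).

*Step 5: The lower bound for $2\le p\le4$.* We have $\|Z_1\|_p\ge1\ge\sqrt p/2$. If $H\ge\frac34$, Lemma 2.3(i) supplies the second term of $\kappa$.

Let $H<\frac34$. List the closed dyadic subintervals $I^1,I^2,\ldots$ of $[0,1]$ in order of non-increasing length. Put $B_k=A_{I^1}\cup\dots\cup A_{I^k}$, with $B_0$ empty, and $d_k=E_{B_k}Z_1-E_{B_{k-1}}Z_1$. An interval which contains $I^k$ and an earlier member of the list has length at least $2|I^k|$. Lemma 2.3(ii) therefore gives

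$$\|d_k\|_p\ge\tfrac1{20}\,b|I^k|^H\|h_q\|_p.$$

The map from a random variable to its sequence of martingale differences has norm at most $2$ from $L^p$ to $\ell^p(L^p)$, by interpolation between $p=2$ and $p=\infty$. Also

$$\sum_k|I^k|^{pH}=(1-2^{1-pH})^{-1}\ge(pH-1)^{-1}.$$

With $x=H-1/p$, we conclude that

$$40\|Z_1\|_p\ge b\|h_q\|_p(px)^{-1/p}=b\|h_q\|_p\,x^{-1/2}\cdot p^{-1/p}x^{\gamma/2}.$$

Since $x\ge\gamma/2$, each of $p^{-1/p}$ and $x^{\gamma/2}$ is at least $e^{-1/e}$. This completes the proof. ∎

**Remarks:** For fixed $p\ge4$, formula (1.3) shows that $K(p,q,H)$ is bounded on a set of pairs $(q,H)$ if and only if $2H-1=O(\sqrt q\,(p-1)^{-q})$ on that set. For $1<p<2$, Theorem 3.1 still reduces $K(p,q,H)$ to a moment of $Z_1$, but we do not claim (1.2).

## 5 Minimum $L_1$-norm Estimation

Suppose that we observe the solution of

$$dX_t=\theta_0X_t\,dt+\varepsilon\,dZ_t,\qquad X_0=x_0\ne0,\quad0\le t\le1,$$

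where $\theta_0$ is an interior point of a compact interval $\Theta$. Let $\hat\theta_\varepsilon$ be a measurable minimizer over $\Theta$ of

$$S(\theta)=\int_0^1|X_t-x_0e^{\theta t}|\,dt.$$

From now on, $c_1$ and $C_1$ denote positive constants, varying from line to line, which depend only on $x_0$, $\theta_0$ and $\Theta$. In particular they do not depend on $p$, $q$, $H$ or $\varepsilon$.

We have $X_t=e^{\theta_0t}(x_0+\varepsilon M_t)$, where

$$M_t=\int_0^te^{-\theta_0s}dZ_s=e^{-\theta_0t}Z_t+\theta_0\int_0^te^{-\theta_0s}Z_s\,ds.\tag{5.1}$$

Let $\mu$ be the probability measure on $[0,1]$ with density $w(t)$ proportional to $te^{\theta_0t}$. A continuous function on $(0,1]$ has a unique median under $\mu$, by the intermediate value theorem. Let $x_0\zeta$ be the $\mu$-median of $t\mapsto M_t/t$. Then $\zeta$ is the unique minimizer of $u\mapsto\int_0^1e^{\theta_0t}|M_t-ux_0t|dt$, so it is the limit variable of Prakasa Rao (2025).

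**Theorem 5.1:** For all $\varepsilon>0$ and $p\ge2$,

$$\|\hat\theta_\varepsilon-\theta_0\|_p\le C_1\,\varepsilon\,\kappa(p,q,H).$$

Moreover $\varepsilon^{-1}\|\hat\theta_\varepsilon-\theta_0\|_p\to\|\zeta\|_p$ as $\varepsilon\to0$.

**Proof:** By the mean value theorem, the definition of $\hat\theta_\varepsilon$ and (5.1),

$$c_1|\hat\theta_\varepsilon-\theta_0|\le\int_0^1|x_0e^{\hat\theta_\varepsilon t}-x_0e^{\theta_0t}|dt\le2S(\theta_0)\le C_1\varepsilon Z_1^*.$$

Theorem 4.1 gives the first assertion.

For each path, $\varepsilon^{-1}S(\theta_0+\varepsilon u)$ converges, locally uniformly in $u$, to the function minimized by $\zeta$. The minimizers $(\hat\theta_\varepsilon-\theta_0)/\varepsilon$ are bounded by $C_1Z_1^*$. They therefore converge to $\zeta$ almost surely, and in $L^p$ by dominated convergence. ∎

**Remarks:** It follows that $P(|\hat\theta_\varepsilon-\theta_0|>\delta)\le(C_1\varepsilon\kappa(p,q,H)/\delta)^p$ for every $p\ge2$. Already $p=2$ gives the bound $C_1\varepsilon^2/\delta^2$ uniformly over all Hermite processes. Theorem 4.1 of Prakasa Rao (2025) gives a bound of order $\varepsilon$ with a constant depending on $q$ and $H$.

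## 6 Asymptotic risk of the estimator

A median ignores large values of a function on short intervals, so $\zeta$ might have much smaller moments than $Z_1^*$. We now show that it does not. We first estimate the spacing of the quantiles near the median.

For $u\ge0$, define

$$F_u(y)=\mu\{t:M_{u+t}\le y\},\qquad y_u(a)=\inf\{y:F_u(y)\ge a\}.$$

For $0<\eta\le\frac18$, let $G_u$ be the open interval $(y_u(\frac12-\eta),y_u(\frac12+\eta))$ and let $\Gamma_u$ be its length. The process $(M_{u+t}-M_u)_{t\ge0}$ has the law of $e^{-\theta_0u}M$, so $\|\Gamma_u\|_p=e^{-\theta_0u}\|\Gamma_0\|_p$. Fix $t_0\in(0,\frac12]$, depending only on $\theta_0$, such that $\mu[0,t_0]\le\frac14$.

**Lemma 6.1:** Let $p\ge2$ and let $\eta$ be sufficiently small in terms of $\theta_0$. Then

$$\|\Gamma_0\|_p\le C_1\eta^{H-1/p}\|Z_1\|_p.$$

If $\theta_0>-1$, then $\|\Gamma_0\|_p\le C_1\eta^H\|Z_1\|_p$.

**Proof:** Let $\tau=\lambda\eta$, where $\lambda$ depends only on $\theta_0$ and satisfies $\lambda\min_{[t_0/2,1]}w>2$. Take $\eta$ so small that $\tau\le t_0/2$. For $2\le i\le2/\tau$, call $[(i-1)\tau,i\tau]$ the $i$-th cell, and let $O_i$ be the oscillation of $M$ on $[(i-2)\tau,i\tau]$. Integration by parts and Theorem 3.1 give

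$$\|O_i\|_p\le C_1\tau^H\|Z_1\|_p.\tag{6.1}$$

Let $u\le\frac12$ and let $y$ lie in the middle third of $G_u$. We make two observations.

(A) There is $t\in[u+t_0,u+1]$ with $M_t=y$. Indeed, the sets on which $M_{u+\cdot}$ lies below and above $G_u$ each have $\mu$-measure at least $\frac12-\eta>\frac14$. Both therefore meet $[t_0,1]$, and $M$ is continuous.

(B) If $t\in[u+t_0,u+1]$ lies in the $i$-th cell and $M_t=y$, then $\Gamma_u\le3O_i$. Otherwise $M$ would stay in $G_u$ throughout $[t-\tau,t]$. By the choice of $\lambda$, this contradicts $\mu\{s:M_{u+s}\in G_u\}\le2\eta$.

Thus $\Gamma_0^p\le3^p\sum_iO_i^p$, and (6.1) gives the first assertion.

Now let $\theta_0>-1$. Then $w(0)=0$ and $w'\ge\sigma w$ on $[0,1]$ for some $\sigma>0$. Increase $\lambda$ if necessary so that $\sigma\lambda\ge5$. For fixed $y$, the function $u\mapsto F_u(y)$ is Lipschitz, with almost everywhere derivative

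$$w(1)1_{\{M_{u+1}\le y\}}-\int_0^1w'(t)1_{\{M_{u+t}\le y\}}dt.$$

This is at most $-\sigma F_u(y)$ when $M_{u+1}>y$, and at least $\sigma(1-F_u(y))$ when $M_{u+1}<y$. We obtain a third observation.

(C) If $u'\ge u+\tau$ and $y\in G_u\cap G_{u'}$, then $M$ takes the value $y$ in $(u+1,u'+1)$. Otherwise either $F(y)$ or $1-F(y)$ would be multiplied by at most $e^{-5\eta}$ between $u$ and $u'$. But both quantities lie in $[\frac12-\eta,\frac12+\eta]$ at $u$ and at $u'$, and $e^{-5\eta}(\frac12+\eta)<\frac12-\eta$.

Let $\mathcal U$ be the set of multiples of $\tau$ in $[0,\frac12]$. Fix $y$, and let $u_1<u_2<\dots$ be those $u\in\mathcal U$ for which $y$ lies in the middle third of $G_u$. Choose times $t_j$ with $M_{t_j}=y$, using (A) for $j=1$ and (C) for $j\ge2$. Then $t_j\in[u_j+t_0,u_j+1]$ for every $j$.

For $j\ge2$, these times lie in disjoint open intervals of length at least $\tau$. Each cell therefore contains at most three of the $t_j$. By (B),

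$$\sum_j\Gamma_{u_j}^{p-1}\le3\sum_i(3O_i)^{p-1}1_{\{M\text{ takes the value }y\text{ in the }i\text{-th cell}\}}.$$

Integration over $y$ gives

$$\frac13\sum_{u\in\mathcal U}\Gamma_u^p\le3^p\sum_iO_i^p.$$

There are at least $1/(2\tau)$ terms on the left and at most $2/\tau$ on the right. Taking expectations and using (6.1) proves the second assertion. ∎

**Theorem 6.1:** Suppose that either $\theta_0>-1$ and $p\ge2$, or $p\ge5$. Then, for all $q\ge1$ and $\frac12<H<1$,

$$c_1\,\kappa(p,q,H)\le\lim_{\varepsilon\to0}\varepsilon^{-1}\|\hat\theta_\varepsilon-\theta_0\|_p\le C_1\,\kappa(p,q,H).$$

**Proof:** Let $m$ be the $\mu$-median of $M$. Each of the inequalities $M_t\le|x_0\zeta|$ and $M_t\ge-|x_0\zeta|$ holds on a set of $\mu$-measure at least $\frac12$. Hence $|m|\le|x_0\zeta|$. By Theorem 5.1, it suffices to prove that $\|m\|_p\ge c_1\kappa$. We use the interval representation.

*Case 1: $H$ is close to $1$.* Let $\Lambda=b\,h_q(W(A_{[0,1]}))$ and $0\le t\le1$. By (b) and (4.3),

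$$\|Z_t-U_0(t)\|_p\le C\sqrt{pqD}\,\|h_{q-1}\|_p.$$

For $s\in[0,1]$, the sets $A_{[0,1]}\subset A_s^0$ have measures $1$ and $1+D$. Integrating (4.2) over $1\le v\le1+D$ and using (b), we get the same bound for $\|U_0(t)-t\Lambda\|_p$.

By Lemma 2.4(ii) and (5.1), it follows that

$$M_t=\Lambda g(t)+r_t,\qquad g(t)=\int_0^te^{-\theta_0s}ds,\qquad\|r_t\|_p\le C_1\sqrt{1-H}\,\|h_q\|_p.$$

By Markov's inequality, the conditions $t\ge t_0$ and $|r_t|\le5\int|r|d\mu$ hold together on a set of $\mu$-measure greater than $\frac12$. Therefore $|m|\ge g(t_0)|\Lambda|-5\int|r|d\mu$, and

$$\|m\|_p\ge\big(g(t_0)\,b-C_1\sqrt{1-H}\big)\|h_q\|_p.$$

Lemma 2.4(ii) shows that $\kappa\le C\|h_q\|_p$. This proves the claim for $H\ge\bar H$, where $\bar H<1$ is independent of $p$ and $q$.

*Case 2: $H<\bar H$.* Let $s>0$ be small, and let $\eta=\mu[0,s]\le C_1s^2$. Keep the noise on the set $B(s)$ of Lemma 2.3(iii), and replace the rest by an independent copy. Denote the resulting copies of $Z$, $M$ and $m$ by $Z'$, $M'$ and $m'$.

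The processes $Z$ and $Z'$ have the same increments after time $s$. Thus $M'_t=M_t+\Delta$ for $t\ge s$, where $\Delta=M'_s-M_s$. The distribution functions of $M'-\Delta$ and $M$ under $\mu$ differ by at most $\eta$. Hence both $m'-\Delta$ and $m$ lie in $[y_0(\frac12-\eta),y_0(\frac12+\eta)]$, and

$$\|\Delta\|_p\le2\|m\|_p+\|\Gamma_0\|_p.\tag{6.2}$$

Conditioning on the original noise and applying Lemma 2.3(iii), we have

$$\|Z_s-Z_s'\|_p\ge\|Z_s-E_{B(s)}Z_s\|_p\ge\tfrac1{21}(1-\bar H)s^H\|Z_1\|_p.$$

By (5.1), $|M_s-Z_s|\le C_1sZ_s^*$, and so $\|M_s-Z_s\|_p\le C_1s^{H+1}\|Z_1\|_p$ by Theorem 3.1.

Both $2H$ and $2(H-\frac15)$ are at least $H+\frac1{10}$. Under either hypothesis of the theorem, Lemma 6.1 therefore gives $\|\Gamma_0\|_p\le C_1s^{H+1/10}\|Z_1\|_p$. Inserting these estimates in (6.2), we obtain

$$2\|m\|_p\ge\Big(\frac{1-\bar H}{21}-C_1s^{1/10}\Big)s^H\|Z_1\|_p.$$

Choose $s$, independently of $p$, $q$ and $H$, so that the bracket is positive. Since $s^H\ge s$, Theorem 4.1 completes the proof. ∎

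**Remarks:** If $\theta_0>-1$, the limiting mean square error $E\zeta^2$ lies between two positive constants for all Hermite processes. The higher moments do detect the order. By (1.3),

$$c_1\Big(1+\frac{(2H-1)^2\,9^q}{q}\Big)\le\frac{E\zeta^4}{(E\zeta^2)^2}\le C_1\Big(1+\frac{(2H-1)^2\,9^q}{q}\Big).$$

We have not proved the lower bound of Theorem 6.1 when $\theta_0\le-1$ and $2\le p<5$. The upper bound holds in that range by Theorem 5.1.
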